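# A Short Proof of the Divergence of Adam and of the Convergence of Its Variance Reduced Version

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Klabjan showed that Adam does not converge in expectation on an unconstrained, strongly convex stochastic problem, whatever the initial point. We give a proof of about one page, whose only ingredients are the mean of a two-valued random variable and the triangle inequality. It covers all momentum parameters and all non-summable learning rates. It also gives an explicit optimality gap that depends on neither the learning rates nor the initial point. The two mini-batch divergence theorems of Wang and Klabjan follow from a single example. We also give a short proof of their strongly convex convergence theorem for variance reduced Adam, with one hypothesis removed.

## 1 Introduction

Consider minimizing a function $F$ from unbiased stochastic gradients $g_t$, evaluated at the iterates $w_t$. Adam (Kingma & Ba, 2015) divides a moving average of these gradients by the root of a moving average of their squares. We use the form given by Wang & Klabjan (2022), written here in one dimension.

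> **Algorithm 1 (Adam).** Given $w_1\in\mathbb R$, deterministic learning rates $\alpha_t\ge0$, $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$, set $m_0=v_0=0$. For $t\ge1$, let
> $$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad w_{t+1}=w_t-\alpha_t\frac{m_t}{\sqrt{v_t+\epsilon}}.$$

The main theorem of Wang and Klabjan, their Theorem 3.1, states that this algorithm fails on a family of quadratics $\mathrm{OP}(\delta)$ once $\delta$ is large. Their proof restricts the iterate to a good event, applies a conditional Jensen inequality, and bounds the history of $v_t$ by Hölder's inequality with an auxiliary exponent. It then compares three powers of $\delta$. The calculation is written for the update with $\beta_1=\epsilon=0$.

These estimates can be avoided. Split each gradient into the true gradient and the noise. If Adam is fed the noise alone, each past sample contributes a nonpositive amount to the expected direction, and the latest sample contributes a strictly negative amount. Restoring the true gradients changes the direction by at most a geometrically weighted sum of their absolute values. Small true gradients would therefore force $\mathbb E w_t\to+\infty$, which is impossible.

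The contributions are the following. 1. We prove the divergence theorem in this way for every $\delta\ge2$ and all parameters of Algorithm 1, with no upper bound on the learning rates. 2. We obtain a divergent mini-batch problem for every sample size $N$ and every batch size $b<N$ with $b\ne N/2$. 3. We give a short proof of the strongly convex convergence theorem for variance reduced Adam, which is the other half of Wang and Klabjan's paper. We do not treat their online variant.

Section 2 reviews earlier work. Section 3 states the divergence results, and Section 4 states the convergence result. The appendix contains complete proofs, which use no result from the cited papers.

## 2 Literature Review

**Divergence of Adam:** Reddi et al. (2018) introduced counterexamples with rare large gradients, using linear losses on an interval and assuming $\beta_1<\sqrt{\beta_2}$. Zhou et al. (2019) traced the failure to the correlation between $g_t$ and $v_t$. The unconstrained example studied here, and the strategy of contradicting convergence by a drift of $\mathbb E w_t$, are due to Wang & Klabjan (2022).

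Dereich & Jentzen (2024) introduced the Adam vector field, which is the mean stationary update when the iterate is frozen. Dereich, Jentzen & Kassing (2025) showed through an ODE approximation that any limit of Adam is a zero of this field. The closest result to ours builds on those two papers. It is the Adam symmetry theorem of Dereich, Do, Jentzen & von Wurstemberger (2025): on a quadratic with two-point data, Adam converges to the minimizer for all batch sizes exactly when the data are symmetric. That theorem rules out even convergence in probability, and it has a converse. However, it assumes $0<\beta_1<\sqrt{\beta_2}$ and regularly decreasing learning rates, so it does not cover the whole of Theorem 3.1 below.

Heilman & Mohanty (2026) treat all $\beta_1,\beta_2$ for projected Adam on linear losses. Their Appendix A shows that the stationary direction has negative mean for skewed two-valued i.i.d. slopes, and deduces nonzero average regret for $\alpha_t=\alpha/\sqrt t$.

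The idea of freezing the iterate and the sign of the resulting bias thus belong to earlier work, and Lemma A.1 is a finite-time form of that sign. The simplification lies in the passage from the sign to divergence. We compare the true run with the noise-only run at each finite time and take one expectation. No stationary process, ODE approximation or a priori bound on the iterates is needed.

**Variance reduction:** The snapshot gradient estimator comes from SVRG (Johnson & Zhang, 2013). Wang & Klabjan (2022) combined it with Adam and analyzed one outer iteration as a perturbed gradient step. We keep that outline and their algebraic identity for the projection step. We bound the perturbation by a multiple of the snapshot gradient, which makes their separate boundedness and recursion lemmas unnecessary.

## 3 Divergent Examples for Stochastic Adam

For $\delta>1$, put $p=(1+\delta)/(1+\delta^4)$. In the problem $\mathrm{OP}(\delta)$, the loss at each step is drawn independently and equals
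$$\frac{w^2}{2\delta}+\delta^4w\quad\text{with probability }p,\qquad\qquad \frac{w^2}{2\delta}-w\quad\text{with probability }1-p.$$
The expected loss is $F(w)=w^2/(2\delta)+\delta w$. Its minimizer is $w^*=-\delta^2$, and we write $F^*=F(w^*)$.

**Theorem 3.1.** *Let $\delta\ge2$, $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$. There is a constant $\gamma=\gamma(\delta,\beta_1,\beta_2,\epsilon)>0$ such that, for every initial point and all learning rates with $\sum_t\alpha_t=\infty$, Adam on $\mathrm{OP}(\delta)$ satisfies*
$$\limsup_{t\to\infty}\ \mathbb E[F(w_t)]-F^*\ \ge\ \gamma .$$
*In particular, $\mathbb E[F(w_t)]\not\to F^*$.*

Wang and Klabjan state the last conclusion for bounded learning rates and for $\delta$ above some threshold $\delta^*>2$. Theorem 3.1 shows that every such threshold works. The remark in Appendix A.2 extends the proof to bias-corrected Adam and to the boundary case $\beta_1=\epsilon=0$.

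Next let $F=\frac1N\sum_{n=1}^Nf_n$. At each step, Adam uses the gradient of $F^{\mathcal B}=\frac1b\sum_{n\in\mathcal B}f_n$, where $\mathcal B$ is an independent, uniformly chosen subset of $\{1,\dots,N\}$ of size $b$.

**Theorem 3.2.** *Let $1\le b<N$ and $N\ne2b$. There are strongly convex quadratics $f_1,\dots,f_N$ on $\mathbb R$ such that Adam with batch size $b$ satisfies $\mathbb E[F(w_t)]\not\to F^*$, for every initial point and all parameters of Algorithm 1 with $\sum_t\alpha_t=\infty$.*

For fixed $b$ this covers all $N>2b$, and for $b=N-1$ it covers all $N>2$. These cases give Theorems 3.2 and 3.3 of Wang and Klabjan, with explicit thresholds.

## 4 Variance Reduced Adam

We now work in $\mathbb R^d$ with the Euclidean norm. The following is VRADAM with the resetting option, as proposed by Wang and Klabjan, with the moving averages written out.

> **Algorithm 2 (VRADAM).** Fix an inner length $m$, a radius $M$ and $U\in(0,1)$. Let $\widetilde w_1$ be the projection of the initial point onto $\{\|w\|\le M\}$. In outer iteration $t$, set $w_1=\widetilde w_t$. For $k=1,\dots,m$, draw a batch $\mathcal B_k$ and compute
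> $$g_k=\nabla F^{\mathcal B_k}(w_k)-\nabla F^{\mathcal B_k}(\widetilde w_t)+\nabla F(\widetilde w_t),$$
> $$\widetilde m_k=\frac{1-\beta_1}{1-\beta_1^k}\sum_{j\le k}\beta_1^{k-j}g_j,\qquad \widetilde v_k=\frac{1-\beta_2}{1-\beta_2^k}\sum_{j\le k}\beta_2^{k-j}g_j\odot g_j,$$
> $$w_{k+1}=w_k-\alpha_tH_k\widetilde m_k,\qquad H_k=\operatorname{diag}(\widetilde v_k+\epsilon)^{-1/2}.$$
> Put $y=w_{m+1}$. If $\|y\|\le M$, set $\widetilde w_{t+1}=y$. Otherwise set $\widetilde w_{t+1}=\theta y$, where $\theta=\min\{M/\|y\|,U\}$.

**Assumption 4.1.** **(1)** Each $\nabla f_n$ is $L$-Lipschitz. **(2)** $F$ is $c$-strongly convex, with minimizer $w^*$. **(3)** $U=c^2/(L^2+c^2)$ and $\|w^*\|^2<UM^2<\infty$.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $\alpha_t=\alpha/t$ with $\alpha>0$. There is a deterministic $G<\infty$ that bounds every $\|\nabla f_n\|$ at every inner iterate. For any such $G$ and every sequence of batches,*
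$$F(\widetilde w_T)-F^*=\mathcal O\!\left(T^{-2cm\alpha/\sqrt{9G^2+\epsilon}}\right).$$
*The implied constant does not depend on the batches.*

This implies Lemma 5.2 and Theorem 5.3 of Wang and Klabjan. Their exponent carries an additional factor $1-\beta_1$, and they require it to be less than $1$ in absolute value.

## A Proofs

### A.1 Technical Lemmas

Fix $t$. For $1\le k\le t$, put $\lambda_k=(1-\beta_1)\beta_1^{t-k}$ and $\mu_k=(1-\beta_2)\beta_2^{t-k}$, where $0^0=1$. Each family of weights sums to at most $1$. For a real sequence $y$, define
$$m_t(y)=\sum_{k=1}^t\lambda_ky_k,\qquad s_t(y)=\Big(\epsilon+\sum_{k=1}^t\mu_ky_k^2\Big)^{1/2},\qquad u_t(y)=\frac{m_t(y)}{s_t(y)}.$$
Algorithm 1 then reads $w_{t+1}=w_t-\alpha_tu_t(g)$.

Let $z_1,z_2,\dots$ be i.i.d., equal to $A$ with probability $p$ and to $-B$ otherwise, where
$$A>B>0,\qquad pA=(1-p)B. \tag{1}$$
The second condition says that the $z_k$ have mean zero. Set
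$$\eta=(1-\beta_1)(1-\beta_2)\frac{pA(A^2-B^2)}{2(A^2+\epsilon)^{3/2}},\qquad K=\frac1{\sqrt\epsilon}+\frac A\epsilon,\qquad \rho=\max\{\beta_1,\sqrt{\beta_2}\}<1.$$

**Lemma A.1.** *For every $t$, $\mathbb E\,u_t(z)\le-\eta<0$.*

**Proof:** Fix $k\le t$ and condition on all $z_j$ with $j\ne k$. This fixes $R=\epsilon+\sum_{j\le t,\,j\ne k}\mu_jz_j^2$. By (1), the conditional mean of $z_k/s_t(z)$ is
$$pA\left(\frac1{\sqrt{R+\mu_kA^2}}-\frac1{\sqrt{R+\mu_kB^2}}\right)\le-\mu_k\frac{pA(A^2-B^2)}{2(A^2+\epsilon)^{3/2}}\le0.$$
The first inequality is the mean value theorem for $r^{-1/2}$, together with $R+\mu_kA^2\le A^2+\epsilon$. Take expectations, multiply by $\lambda_k$ and sum over $k$. All terms are nonpositive, and the term $k=t$ is at most $-\eta$. ∎

**Lemma A.2.** *For every real sequence $x$ and every realization of $z$,*
$$|u_t(z+x)-u_t(z)|\le K\sum_{k=1}^t\rho^{t-k}|x_k|.$$

**Proof:** Since $m_t$ is linear,
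$$u_t(z+x)-u_t(z)=\frac{m_t(x)}{s_t(z+x)}+m_t(z)\,\frac{s_t(z)-s_t(z+x)}{s_t(z)\,s_t(z+x)}.$$
We have $s_t\ge\sqrt\epsilon$, $|m_t(z)|\le A$ and $|m_t(x)|\le\sum_k\lambda_k|x_k|$. Moreover, $s_t(y)$ is the Euclidean norm of $(\sqrt\epsilon,\sqrt{\mu_1}y_1,\dots,\sqrt{\mu_t}y_t)$. The triangle inequality therefore gives $|s_t(z)-s_t(z+x)|\le\sum_k\sqrt{\mu_k}\,|x_k|$. Both $\lambda_k$ and $\sqrt{\mu_k}$ are at most $\rho^{t-k}$, and the claim follows. ∎

**Lemma A.3.** *Run Algorithm 1 with $\sum_t\alpha_t=\infty$ on the gradients $g_t=x_t+z_t$, where $x_t=(w_t-w^*)/\delta$ for some $w^*\in\mathbb R$ and $\delta>0$. Then*
$$\ell:=\limsup_{t\to\infty}\mathbb E|x_t|\ \ge\ \kappa:=(1-\rho)\eta/K.$$

**Proof:** Each $w_t$ takes finitely many values, so all expectations are finite. Lemmas A.1 and A.2 give
$$\mathbb E\,u_t(g)\le-\eta+K\sum_{k=1}^t\rho^{t-k}\,\mathbb E|x_k|.$$
Suppose that $\ell<\kappa$. The upper limit of the right side is then at most $-\eta+K\ell/(1-\rho)<0$. Hence there is $\zeta>0$ such that, for all large $t$,
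$$\mathbb Ew_{t+1}-\mathbb Ew_t=-\alpha_t\,\mathbb E\,u_t(g)\ge\zeta\alpha_t .$$
Summing gives $\mathbb Ew_t\to+\infty$. Thus $\ell=\infty$, a contradiction. ∎

### A.2 Proof of Theorem 3.1

On $\mathrm{OP}(\delta)$, put $x_t=F'(w_t)=(w_t-w^*)/\delta$. Then $g_t=x_t+z_t$, where the $z_t$ are i.i.d., equal to $A=\delta^4-\delta$ with probability $p$ and to $-B=-(1+\delta)$ otherwise. We have $p(A+B)=1+\delta=B$, and $\delta\ge2$ gives $A\ge7\delta>B$. So (1) holds and Lemma A.3 applies. Since
$$\mathbb E[F(w_t)]-F^*=\frac\delta2\,\mathbb E x_t^2\ge\frac\delta2\,(\mathbb E|x_t|)^2,$$
the theorem holds with $\gamma=\delta\kappa^2/2$. ∎

**Remark.** The proof also covers two variants of Algorithm 1.

(i) Bias correction divides $\lambda_k$ by $1-\beta_1^t$ and $\mu_k$ by $1-\beta_2^t$. The new weights sum to $1$ and satisfy $\lambda_t\ge1-\beta_1$, $\mu_t\ge1-\beta_2$ and $\lambda_k,\sqrt{\mu_k}\le\rho^{t-k}$. Nothing else about the weights was used.

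(ii) Let $\beta_1=\epsilon=0$, with the convention $0/0=0$. Then $s_t(z)\ge B\sqrt{1-\beta_2}>0$, and Lemma A.1 is unchanged. For $g=z+x$ we have $|u_t(g)|\le(1-\beta_2)^{-1/2}$ and
$$u_t(g)-u_t(z)=\frac{x_t+u_t(g)\,\big(s_t(z)-s_t(g)\big)}{s_t(z)}.$$
So Lemma A.2 holds with $K=2/((1-\beta_2)B)$, and the rest is unchanged.

### A.3 Proof of Theorem 3.2

Let $\sigma=1$ if $N>2b$ and $\sigma=-1$ if $N<2b$. Define
$$f_n(w)=\frac{w^2}2-\sigma w\quad(n<N),\qquad f_N(w)=\frac{w^2}2+\sigma(N-1)w.$$
Then $F(w)=w^2/2$, and the batch gradient is $w_t+z_t$. Here $z_t=\sigma(N-b)/b$ if the batch contains $N$, which has probability $b/N$, and $z_t=-\sigma$ otherwise. This noise has mean zero. By the choice of $\sigma$, its positive value is the larger in absolute value, so (1) holds. Lemma A.3 with $\delta=1$ and $w^*=0$ gives $\limsup_t\mathbb E[F(w_t)]\ge\kappa^2/2>0=F^*$. ∎

### A.4 Proof of Theorem 4.2

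Fix an outer iteration $t$. Put $h=\nabla F(\widetilde w_t)$ and $r_k=\max_{j\le k}\|w_j-\widetilde w_t\|$. All estimates below hold for every choice of batches.

***Bounding the displacement:*** Smoothness gives $\|g_j-h\|\le Lr_j$. Because $\widetilde m_k$ is a convex combination of $g_1,\dots,g_k$, we obtain $\|\widetilde m_k-h\|\le Lr_k$. Together with $\|H_k\|\le\epsilon^{-1/2}$, this yields
$$r_{k+1}\le r_k+\frac{\alpha_t}{\sqrt\epsilon}\big(\|h\|+Lr_k\big),\qquad r_1=0.$$
By induction, $\|h\|+Lr_k\le(1+\alpha L/\sqrt\epsilon)^{k-1}\|h\|$. Summing the increments gives
$$r_{m+1}\le Q\alpha_t\|h\|,\qquad Q=\frac m{\sqrt\epsilon}\Big(1+\frac{\alpha L}{\sqrt\epsilon}\Big)^m. \tag{2}$$
Both $\widetilde w_t$ and $w^*$ have norm at most $M$, so $\|h\|\le2LM$. By (2), all inner iterates lie in one fixed ball. The continuous maps $\nabla f_n$ are bounded on that ball, so $G$ exists.

***Bounding the decrease:*** Put $\Gamma=\sqrt{9G^2+\epsilon}$. Since $\|g_j\|\le3G$, every entry of $\widetilde v_k$ is at most $9G^2$. Hence
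$$h^\top H_k\widetilde m_k=h^\top H_kh+h^\top H_k(\widetilde m_k-h)\ge\frac{\|h\|^2}{\Gamma}-\frac{Lr_{m+1}\|h\|}{\sqrt\epsilon}.$$
With $C=mLQ/\sqrt\epsilon+LQ^2/2$, smoothness and (2) give
$$F(y)-F(\widetilde w_t)\le-\alpha_t\sum_{k=1}^mh^\top H_k\widetilde m_k+\frac L2r_{m+1}^2\le-\Big(\frac{m\alpha_t}\Gamma-C\alpha_t^2\Big)\|h\|^2. \tag{3}$$

***Bounding the projection:*** Suppose that $\|y\|>M$. Then $\theta\|y\|^2\ge UM^2>\|w^*\|^2$, so
$$\|\theta y-w^*\|^2=\theta\|y-w^*\|^2+(1-\theta)\big(\|w^*\|^2-\theta\|y\|^2\big)\le U\|y-w^*\|^2.$$
Smoothness and strong convexity give
$$F(\theta y)-F^*\le\frac{LU}2\|y-w^*\|^2\le\frac{LU}c\,\big(F(y)-F^*\big).$$
Since $LU/c=Lc/(L^2+c^2)\le1/2$, we have $F(\widetilde w_{t+1})\le F(y)$. This is also true when $\|y\|\le M$.

***Conclusion:*** Let $\Delta_t=F(\widetilde w_t)-F^*$. Then $\Delta_t\le2LM^2$, and strong convexity gives $\|h\|^2\ge2c\Delta_t$. Choose $t_0$ such that $C\alpha_t\le m/\Gamma$ for all $t\ge t_0$. For these $t$, (3) and $1+a\le e^a$ yield
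$$\Delta_{t+1}\le\Delta_t\exp\Big(-\frac{2cm\alpha}{\Gamma t}+\frac{2cC\alpha^2}{t^2}\Big).$$
Multiply over $t_0\le t<T$, using $\sum_{t_0\le t<T}1/t\ge\log(T/t_0)$ and $\sum_{t\ge1}1/t^2<2$. This gives
$$\Delta_T\le2LM^2\,e^{4cC\alpha^2}\,(T/t_0)^{-2cm\alpha/\Gamma}\qquad(T\ge t_0).\qquad ∎$$
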